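# The Price of Quadratic Shaping: A Sharp Bound for Bregman $H_\infty$ Control with Squared-Norm Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonquadratic convex penalties can be brought into $H_\infty$ control through a Riccati-like equation between Fenchel conjugates, due to Hajar, Ghane and Hassibi. Their synthesis procedures take one of two shaping functions to be quadratic, and they leave nonquadratic shaping to future work. We determine how much it can gain in full-information control of stabilizable discrete-time linear systems whose state, input and disturbance costs are squared norms. In state dimension $n$, the largest factor by which it can lower the certified performance level is
$$(1+o(1))\,\frac{n}{\sqrt{\pi\ln n}}.$$
The lower bound comes from a fully actuated bank of oscillators, for which we solve the Riccati-like equation exactly with shaping functions arbitrarily close to quadratic. For the upper bound, we show that a classical design with suitable quadratic weights is always within the same factor of the best causal nonlinear controller. The factor becomes $(1+o(1))\sqrt{2n/\pi}$ when the disturbance cost is quadratic, and $(1+o(1))\sqrt{n/(2\ln n)}$ when the other two costs are.

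## I. Introduction and Related Works

The classical theory of $H_\infty$ control owes its closed-form solutions to quadratic costs [1]. Many specifications are better expressed in other norms, such as $\ell_\infty$ for the largest actuator effort and $\ell_1$ for sparse disturbances. Hajar, Ghane and Hassibi [2] extended the closed form to convex costs. Their controller is determined by a Riccati-like equation that involves the three costs, a storage function $p$, and two shaping functions $m$ and $g$.

This functional equation is difficult to solve. Each of the three synthesis procedures in [2] therefore makes $m$ or $g$ quadratic, fixes two costs, and derives the third. The synthesis procedures for stochastic regulation [3] and tracking [4] also use a quadratic $m$. The conclusion of [2] proposes exploring nonquadratic $(m,g)$. We ask how far that can improve the guarantee.

For squared-norm costs and at most $n$ inputs, replacing each unit ball by its John ellipsoid [5] loses at most a factor $n$. Related problems suggest that the true loss might be $\sqrt n$. For a single matrix between two $n$-dimensional normed spaces, one ellipsoid suffices and the loss is at most $\sqrt n$. The same factor governs common quadratic Lyapunov functions for switched systems [6], [7], and [8] extends that analysis to storage functions. For suitably structured norms, semidefinite relaxations bound finite-horizon gains within logarithmic factors [9]. We know of no earlier sharp bound for the infinite-horizon synthesis problem.

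Our contributions, all for squared-norm costs, are the following.

- **An almost linear gap:** We construct plants and costs for which no design with quadratic $m$, $g$ or $p$ certifies a level below $1-o(1)$, even if it may modify all three costs. A nonquadratic design certifies $(1+o(1))\sqrt{\pi\ln n}/n$.
- **Exact nonquadratic solutions:** That design solves the Riccati-like equation exactly and meets the concavity condition of [2]. Its costs are strongly convex and have Lipschitz gradients.
- **A matching limit:** On any stabilizable plant, with any number of inputs, no causal controller improves on the best classical design by more than $(1+o(1))\,n/\sqrt{\pi\ln n}$.
- **Partly quadratic costs:** We also find the sharp factors when the disturbance cost is quadratic, and when the state and input costs are.

*Links to Banach space geometry:* The upper bound is a dynamic version of the separation argument behind the theorems of Kwapień and Maurey, which bound Hilbert space factorizations by a type 2 constant times a cotype 2 constant [10], [11]. We combine it with Willems' required supply [12], written in conjugate variables in the spirit of [13]. The lower bound uses the corrector of classical averaging theory [14] and an inequality of Sawa [15]. It shows that a single control problem can incur the worst type constant and the worst cotype constant together.

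## II. Preliminaries

### A. Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_j$ for the $\ell_j$ norm, $f^*$ for the Fenchel conjugate, and $\nabla^2f(x)[h]=h^\top\nabla^2f(x)h$. Every $o(1)$ term depends only on $n$ and refers to $n\to\infty$.

A *penalty* is an even, convex, lower semicontinuous function with values in $[0,\infty]$ that vanishes at $0$. A *squared norm* is a function $\frac12\|\cdot\|^2$, for any norm. It is *regular* if it is strongly convex and has a Lipschitz gradient. Bounds $\alpha I\preceq\nabla^2f\preceq\beta I$ mean that $f-\frac\alpha2|\cdot|^2$ and $\frac\beta2|\cdot|^2-f$ are convex.

Conjugation reverses order, inverts such Hessian bounds, and sends a squared norm to the squared dual norm. For squared norms, $(cf)^*=f^*/c$ when $c>0$.

An even function that is homogeneous of degree two and $C^2$ away from $0$ has a bounded Hessian there. If this Hessian is positive definite, the function is a regular squared norm.

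### B. The Bregman Framework and Established Results

The plant is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=0,\tag{1}$$
with $x_k,w_k\in\mathbb R^n$ and $u_k\in\mathbb R^d$. A causal controller chooses $u_k$ as an arbitrary function of $w_0,\dots,w_k$. It *achieves level* $\gamma$ for the costs $(q,r,s)$ if
$$\sum_{k=0}^T\big[q(x_{k+1})+r(u_k)\big]\le\gamma^2\sum_{k=0}^Ts(w_k)\tag{2}$$
for all $T\ge0$ and all disturbances.

A *design at level* $\gamma$ consists of penalties $\hat q,\hat r,\hat s,m$ that, with $p=\hat q+m$, satisfy the Riccati-like equation of [2]:
$$g^*(\xi):=p^*(\xi)+\hat r^*(B^\top\xi)=m^*(A^\top\xi)+\gamma^2\hat s^*(\gamma^{-2}\xi)\quad\text{for all }\xi.\tag{3}$$
The concavity condition of [2] requires that
$$w\mapsto g(Ax+w)-\gamma^2\hat s(w)\ \text{ be concave for every }x.\tag{4}$$
The design *covers* $(q,r,s)$ if $\hat q\ge q$, $\hat r\ge r$ and $\hat s\le s$.

The following is the sufficiency statement of [2], in the form we need.

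**Proposition 1.** *If a design at level $\gamma$ covers the squared norms $(q,r,s)$, then some causal controller achieves level $\gamma$ for them.*

*Proof.* Since $\hat r$ is coercive, $\min_u\{\hat r(u)+p(y+Bu)\}$ is attained and is a closed convex function of $y$. Its conjugate is the left side of (3), so it equals $g(y)$. The right side of (3) and the Fenchel inequality give
$$g(Ax+w)\le m(x)+\gamma^2\hat s(w).\tag{5}$$
With the minimizing input at $y=Ax_k+w_k$, this reads
$$\hat r(u_k)+\hat q(x_{k+1})+m(x_{k+1})\le m(x_k)+\gamma^2\hat s(w_k).$$
Summing over $k$ proves (2). ∎

A design is *regular* if $\hat q,\hat r,\hat s,m$ are regular squared norms. The minimizing input is then the central controller of [2],
$$u_k=-\nabla\hat r^*\big(B^\top\nabla g(Ax_k+w_k)\big).$$

A design is *classical* if these four functions are positive definite quadratic forms. Its controller is linear. It satisfies (4), because (5) gives $g\le\gamma^2\hat s$ and both sides are quadratic.

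### C. Two Averaging Inequalities

For $n\ge2$, define $\alpha_n>0$ by $\mathbb P(|z_1|\ge\alpha_n)=(\ln n)/n$, where $z_1$ is standard normal. Put
$$a_n=1+\frac{2(n-1)}\pi,\qquad b_n=\frac n{\alpha_n^2}\Big(1+\frac2{\sqrt{\ln n}}\Big).$$
The Gaussian tail estimate gives $\alpha_n^2=(2+o(1))\ln n$. Hence
$$\sqrt{a_nb_n}=(1+o(1))\frac n{\sqrt{\pi\ln n}}.\tag{6}$$

**Lemma 1.** *Let $z$ be standard Gaussian in $\mathbb R^n$, $n\ge2$. Let $y=Cz$ with $C\in\mathbb R^{j\times n}$, and let $\phi$ be a squared norm on $\mathbb R^j$.*

1. *Some quadratic form $\phi_-$ with $0\le\phi_-\le\phi$ satisfies $\mathbb E\phi_-(y)\ge\mathbb E\phi(y)/a_n$.*
2. *If $j=n$, the infimum of $\mathbb E\phi_+(y)$ over quadratic forms $\phi_+\ge\phi$ is at most $b_n\mathbb E\phi(y)$.*

These are bounds on Gaussian type 2 and cotype 2 constants, of a kind familiar in Banach space theory [11]. We need their leading constants, so Appendix A gives a proof.

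We also use Sawa's inequality [15]. If $\theta_j$ are independent and uniform on $[0,2\pi)$, then for complex numbers $\zeta_j$,
$$\mathbb E\Big|\sum_j\zeta_je^{\mathrm i\theta_j}\Big|\ge\frac{\sqrt\pi}2\Big(\sum_j|\zeta_j|^2\Big)^{1/2}.\tag{7}$$

## III. Certified Levels with and without Quadratic Shaping

### A. Problem Setting

For a given plant and costs $(q,r,s)$, we compare four levels.

| Level | Infimum of $\gamma$ over |
|---|---|
| $\gamma_\star$ | causal controllers that satisfy (2) |
| $\gamma_{\rm B}$ | regular covering designs that satisfy (4) |
| $\gamma_{\rm Q}$ | covering designs in which at least one of $m,g,p$ is a positive definite quadratic form |
| $\gamma_{\rm C}$ | classical covering designs |

Proposition 1 gives
$$\gamma_\star\le\gamma_{\rm B}\le\gamma_{\rm C},\qquad\gamma_\star\le\gamma_{\rm Q}\le\gamma_{\rm C}.\tag{8}$$

The class defining $\gamma_{\rm Q}$ contains every covering design produced by the three procedures of [2]. It also allows all three costs to be changed. The new costs may be nonsmooth, nonhomogeneous or extended-valued, and (4) is not imposed.

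### B. Assumptions

**Assumption 1.** The costs $q,r,s$ are squared norms.

**Assumption 2.** The pair $(A,B)$ is stabilizable.

Under these assumptions $0<\gamma_\star<\infty$. Section V shows that some restriction on the costs is necessary.

**Problem 1.** Determine $\Gamma_n=\sup\gamma_{\rm Q}/\gamma_{\rm B}$, where the supremum is over all $d$ and all $n$-state plants and costs satisfying Assumptions 1 and 2.

## IV. Main Results

### A. Main Theorem

**Theorem 1.**

*(i) Under Assumptions 1 and 2, for every $n\ge2$ and every $d$,*
$$\gamma_{\rm C}\le\sqrt{a_nb_n}\;\gamma_\star.$$

*(ii) For every $n\ge4$ there is a plant with $A$ orthogonal and $B=I$, and there are regular squared norms $q,r,s$, such that*
$$\gamma_{\rm Q}\ge1-o(1),\qquad\gamma_{\rm B}\le(1+o(1))\frac{\sqrt{\pi\ln n}}n.$$
*The second bound is given by a design with $(\hat q,\hat r,\hat s)=(q,r,s)$ for which the function in (4) is strongly concave. Given $\delta>0$, the costs can be chosen so that the Hessians of $p,m,g$ lie between $(1-\delta)\varepsilon I$ and $(1+\delta)\varepsilon I$ for some $\varepsilon>0$.*

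*Consequently,*
$$\Gamma_n=(1+o(1))\frac n{\sqrt{\pi\ln n}},$$
*and the suprema of $\gamma_{\rm Q}/\gamma_\star$ and $\gamma_{\rm C}/\gamma_\star$ have the same asymptotics.*

The final assertion follows from (i), (ii) and (6), since (8) gives $\gamma_{\rm Q}/\gamma_{\rm B}\le\gamma_{\rm Q}/\gamma_\star\le\gamma_{\rm C}/\gamma_\star$. Each of the two factors in (i) is also asymptotically sharp on its own.

**Corollary 1.** *If Problem 1 is restricted to quadratic $s$, the supremum is $(1+o(1))\sqrt{2n/\pi}$. If it is restricted to quadratic $q$ and $r$, the supremum is $(1+o(1))\sqrt{n/(2\ln n)}$.*

**Remark 1.** The examples in (ii) meet the standing assumptions of [2], including invertibility of $A$ and full rank of $B$. A later version of [2] replaces (4) by existence of a unique maximizer. Strong concavity implies that condition as well, and our lower bound on $\gamma_{\rm Q}$ uses neither condition.

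### B. Proof of the Main Theorem

Steps 1 and 2 prove part (i). Steps 3–6 prove part (ii).

#### 1) A dissipation inequality in conjugate variables

**Lemma 2.** *Suppose a causal controller achieves level $\gamma$ for the squared norms $(q,r,s)$. Let $(\xi,\eta)$ be a centered Gaussian vector in $\mathbb R^n\times\mathbb R^n$ with $\operatorname{Cov}(A^\top\xi+\eta)\succeq\operatorname{Cov}(\xi)$. Then*
$$\gamma^{-2}\,\mathbb Es^*(\xi)\le\mathbb Eq^*(\eta)+\mathbb Er^*(B^\top\xi).\tag{9}$$

*Proof.* For a closed-loop history of length $T\ge0$, put
$$J_T=\sum_{k<T}\big[\gamma^2s(w_k)-r(u_k)-q(x_k)\big].$$
By (2), $J_T\ge q(x_T)$. Define $V(\xi)=\sup\{\xi^\top x_T-J_T\}$, the supremum being over all histories of all lengths. This function is convex and $0\le V\le q^*$.

Fix deterministic $\xi,\eta$. Extend a history by a disturbance $w$, and let $u$ be the controller's response. The Fenchel inequalities for $q$ and $r$ give
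$$\begin{aligned}V(\xi)&\ge\xi^\top(Ax_T+Bu+w)-J_T-\gamma^2s(w)+r(u)+q(x_T)\\&\ge\big[(A^\top\xi+\eta)^\top x_T-J_T\big]+\big[\xi^\top w-\gamma^2s(w)\big]-r^*(B^\top\xi)-q^*(\eta).\end{aligned}$$
Taking suprema over $w$ and the history yields
$$V(A^\top\xi+\eta)-V(\xi)\le q^*(\eta)+r^*(B^\top\xi)-\gamma^{-2}s^*(\xi).$$

Now take expectations for the Gaussian pair. By the covariance hypothesis, $A^\top\xi+\eta$ has the law of $\xi$ plus an independent centered Gaussian vector. The left side therefore has nonnegative mean by Jensen's inequality. ∎

#### 2) Construction of a classical design

Let $\gamma$ be achievable and let $\gamma_1>\sqrt{a_nb_n}\,\gamma$. Consider the quadratic forms
$$H(\xi,\eta)=X(\xi)-X(A^\top\xi+\eta)+Q(\eta)+R(B^\top\xi)-\gamma_1^{-2}S(\xi),$$
where $X,Q,R,S$ range over quadratic forms with
$$X\ge0,\qquad0\le Q\le q^*,\qquad0\le R\le r^*,\qquad S\ge s^*.$$
These forms $H$ make up a nonempty convex set. We claim that one of them is positive definite.

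Suppose not. Separating the set from the open positive definite cone gives a nonzero positive semidefinite matrix whose pairing with every $H$ is nonpositive. Let $(\xi,\eta)$ be centered Gaussian with this covariance, so that $\mathbb EH(\xi,\eta)\le0$ for every $H$.

Since $X$ can be scaled freely, $\operatorname{Cov}(A^\top\xi+\eta)\succeq\operatorname{Cov}(\xi)$. Thus (9) applies. Take $X=0$ and choose $Q,R,S$ by Lemma 1. Part 1 of that lemma applies to $B^\top\xi$ for any $d$, because $\xi\in\mathbb R^n$. With $M=\mathbb Eq^*(\eta)+\mathbb Er^*(B^\top\xi)$, we obtain
$$\frac M{a_n}\le\frac{b_n}{\gamma_1^2}\,\mathbb Es^*(\xi)\le\frac{b_n\gamma^2}{\gamma_1^2}\,M.$$
The choice of $\gamma_1$ forces $M=0$, and then $\mathbb Es^*(\xi)=0$. Hence $\xi=\eta=0$ almost surely, a contradiction.

Fix a positive definite $H$. By mixing its tuple $(X,Q,R,S)$ with a small weight of an admissible positive definite tuple, we may assume that all four forms are positive definite. Set
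$$\hat q=Q^*\ge q,\qquad\hat r=R^*\ge r,\qquad p=X^*,\qquad m=p-\hat q.$$
Since $H(0,\eta)=Q(\eta)-X(\eta)$ is positive definite, so is $m$.

Given $\xi$, take $x=\nabla m^*(A^\top\xi)$ and $\eta=\nabla\hat q(x)$. Then $\nabla p(x)=A^\top\xi+\eta$, and equality in the Fenchel inequality gives
$$X(A^\top\xi+\eta)=m^*(A^\top\xi)+Q(\eta).$$
Therefore $H(\xi,\eta)\ge0$ implies
$$p^*(\xi)+\hat r^*(B^\top\xi)-m^*(A^\top\xi)\ge\gamma_1^{-2}s^*(\xi).$$
Define $\hat s^*$ as $\gamma_1^2$ times the left side. Then $\hat s$ is a positive definite quadratic form, $\hat s\le s$, and (3) holds at level $\gamma_1$. This proves part (i).

#### 3) An obstruction to quadratic shaping

**Lemma 3.** *Let $B=I$, and let $A$ be orthogonal with operator norm $\|A-I\|\le\delta<1$. Suppose $A$ preserves a nonzero coordinate subspace $E$, and the squared norms $(q,r,s)$ satisfy*
$$r^*(\xi)\le\tfrac12\|\xi\|_1^2,\qquad s^*(\xi)\ge\tfrac12\|\xi\|_\infty^2\qquad(\xi\in E).\tag{10}$$
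*Then $\gamma_{\rm Q}\ge1-\delta$.*

*Proof.* For any covering design, $p^*\le m^*$, and (3) gives
$$m^*(A^\top\xi)+\gamma^{-2}s^*(\xi)\le g^*(\xi)\le p^*(\xi)+r^*(\xi).\tag{11}$$
All terms are finite because $p^*\le q^*$. Let $e_i$ run over the coordinate vectors of $E$. A quadratic form has the same sum over each of the orthonormal bases $(e_i)$, $(Ae_i)$ and $(A^\top e_i)$ of $E$.

If $m$ or $p$ is quadratic, let $F$ be its conjugate. By (10), (11) and $p^*\le m^*$,
$$F(A^\top e_i)+\frac1{2\gamma^2}\le F(e_i)+\frac12.$$
Summing over $i$ gives $\gamma\ge1$.

If $g$ is quadratic, apply (11) at $e_i$ and at $Ae_i$. Since $\|Ae_i\|_\infty\ge1-\delta$,
$$g^*(e_i)\le m^*(e_i)+\frac12\le g^*(Ae_i)-\frac{(1-\delta)^2}{2\gamma^2}+\frac12.$$
Summing gives $\gamma\ge1-\delta$. ∎

#### 4) Exact solutions by averaging

Let $A$ be orthogonal of finite order $L$, and let $\Theta$ be uniform on $\{I,A,\dots,A^{L-1}\}$. Write $\bar f(\xi)=\mathbb Ef(\Theta\xi)$.

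**Lemma 4.** *Let $B=I$. Let $\rho,\sigma$ be squared norms that are $C^2$ away from $0$, with $\rho$ regular. Suppose*
$$\nabla^2\bar\sigma(\xi)\prec\gamma^2\nabla^2\bar\rho(\xi)\qquad(\xi\ne0).\tag{12}$$
*Then for every sufficiently small $\varepsilon>0$ there is a regular design at level $\gamma$ with $\hat r^*=\rho$ and $\hat s^*\ge\sigma$. The function in (4) is strongly concave, and the Hessians of $p,m,g$ lie between $(\varepsilon-C\varepsilon^2)I$ and $(\varepsilon+C\varepsilon^2)I$, with $C$ independent of $\varepsilon$.*

*Proof.* Put $f=\rho-\gamma^{-2}\sigma$ and
$$\psi(\xi)=\frac1L\sum_{t=0}^{L-1}t\,f\big((A^\top)^t\xi\big).$$
Shifting the summation index gives
$$\psi(\xi)-\psi(A^\top\xi)=\bar f(\xi)-f(\xi).\tag{13}$$
Define $\hat r=\rho^*$ and
$$\begin{gathered}p^*(\xi)=\frac{|\xi|^2}{2\varepsilon}+\psi(\xi),\qquad m=\frac p{1+\varepsilon^2},\qquad\hat q=\frac{\varepsilon^2p}{1+\varepsilon^2},\\\hat s^*(\xi)=\sigma(\xi)+\gamma^2\big[\bar f(\xi)-\varepsilon^2p^*(A^\top\xi)\big].\end{gathered}\tag{14}$$

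The Hessian of $\psi$ is bounded, so $p^*$ is a regular squared norm for small $\varepsilon$. By (12), homogeneity and compactness of the sphere, the Hessian of $\bar f$ is uniformly positive definite. The Hessian of $\varepsilon^2p^*$ is $O(\varepsilon)$. Hence the bracket in (14) is also a regular squared norm for small $\varepsilon$. It follows that $\hat q,\hat r,\hat s,m$ are regular and $\hat s^*\ge\sigma$.

We have $m^*=(1+\varepsilon^2)p^*$. Using orthogonality of $A$ and (13),
$$\begin{aligned}m^*(A^\top\xi)+\gamma^{-2}\hat s^*(\xi)&=p^*(A^\top\xi)+\bar f(\xi)+\gamma^{-2}\sigma(\xi)\\&=p^*(\xi)+f(\xi)+\gamma^{-2}\sigma(\xi)\\&=p^*(\xi)+\rho(\xi).\end{aligned}$$
By homogeneity of $\hat s^*$, this is (3).

The Hessians of $p^*,m^*,g^*$ are $\varepsilon^{-1}I+O(1)$, which gives the stated bounds for $p,m,g$. The Hessian of $\hat s^*$ is bounded uniformly in small $\varepsilon$, so $\hat s$ is strongly convex with a modulus independent of $\varepsilon$. Since $\nabla^2g\preceq O(\varepsilon)I$, the function in (4) is strongly concave for small $\varepsilon$. ∎

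#### 5) The oscillator bank

Let $n=2\nu\ge4$, and identify $\mathbb R^n$ with $\mathbb C^\nu$ through real and imaginary parts. All $\ell_j$ norms refer to the $n$ real coordinates. Let $\mathcal F$ be the unitary discrete Fourier matrix of size $\nu$. Choose distinct primes $L_1,\dots,L_\nu>n^2$ and put
$$A=\mathcal F\operatorname{diag}\big(e^{2\pi\mathrm i/L_1},\dots,e^{2\pi\mathrm i/L_\nu}\big)\mathcal F^{-1},\qquad B=I.\tag{15}$$
Then $A$ is orthogonal, has order $L=\prod_jL_j$, and satisfies $\|A-I\|\le2\pi/n^2$. Set $\kappa=2\lceil\ln n\rceil$.

**Lemma 5.** *For the plant (15) and every $\xi$,*
$$\mathbb E\|\Theta\xi\|_1\ge\Big(\sqrt{\frac{2n}\pi}-\frac{2\pi}n\Big)|\xi|,\qquad\mathbb E\|\Theta\xi\|_\kappa^\kappa\le\sqrt2\,\Big(\frac{\kappa|\xi|^2}n\Big)^{\kappa/2}.$$

*Proof.* Put $\zeta=\mathcal F^{-1}\xi$. All entries of $\mathcal F$ have modulus $\nu^{-1/2}$, so each real coordinate of $\Theta\xi$ has the form
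$$Y=\nu^{-1/2}\sum_j|\zeta_j|\cos\theta_j.$$
By the Chinese remainder theorem, the $\theta_j$ are independent, and $\theta_j$ is uniform on $L_j$ equally spaced angles.

Add to each $\theta_j$ an independent variable uniform on $[0,2\pi/L_j)$. The new angles $\theta_j'$ are uniform on the circle, and $Y$ changes by at most $2\pi|\xi|/n^2$. The new sum is the real part of the rotation-invariant variable $Z=\nu^{-1/2}\sum_j|\zeta_j|e^{\mathrm i\theta'_j}$. By (7),
$$\mathbb E|\operatorname{Re}Z|=\frac2\pi\mathbb E|Z|\ge\sqrt{\frac2{\pi n}}\,|\xi|.$$
Summing over the $n$ coordinates proves the first bound.

Since $\kappa<L_j$, the moments of $\cos\theta_j$ up to order $\kappa$ equal those for a uniform angle. The odd ones vanish, and
$$\mathbb E(\sqrt2\cos\theta_j)^{2l}=\frac{(2l-1)!!}{l!}\le(2l-1)!!\qquad(2l\le\kappa).$$
Expanding $Y^\kappa$ and comparing term by term with a Gaussian sum gives $\mathbb EY^\kappa\le(\kappa-1)!!\,(|\xi|^2/n)^{\kappa/2}$. Stirling's formula gives $(\kappa-1)!!\le\sqrt2(\kappa/e)^{\kappa/2}$. Sum over the coordinates and use $n\le e^{\kappa/2}$. ∎

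#### 6) Choice of the costs

The control cost is a smoothed version of $\frac12\|u\|_\infty^2$:
$$r(u)=\frac12\|u\|_{\kappa^2}^2+\frac{|u|^2}{2n^2},\qquad\rho=r^*.$$
It is regular and $C^2$ away from $0$. By the inverse function theorem, the same holds for $\rho$.

Put $\lambda=n^{2/\kappa^2}+1/n=1+o(1)$. Then $\frac12\|u\|_\infty^2\le r(u)\le\frac\lambda2\|u\|_\infty^2$, so
$$\frac1{2\lambda}\|\xi\|_1^2\le\rho(\xi)\le\frac12\|\xi\|_1^2.\tag{16}$$
Write $\bar\rho=\frac12N^2$, where $N$ is an $A$-invariant norm. By Lemma 5,
$$N(\xi)\ge c|\xi|,\qquad c=\lambda^{-1/2}\Big(\sqrt{\frac{2n}\pi}-\frac{2\pi}n\Big)=(1+o(1))\sqrt{\frac{2n}\pi}.\tag{17}$$
Here $c>0$ for $n\ge4$.

To verify (12), we first bound the curvature of $\bar\rho$ from below. For even $j$, let $\Phi_j=\frac12\|\cdot\|_j^2$. For $v\neq0$,
$$\nabla^2\Phi_j(v)[h]\le(j-1)\sum_i\Big(\frac{v_i}{\|v\|_j}\Big)^{j-2}h_i^2\le(j-1)\|h\|_j^2.\tag{18}$$
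The first inequality drops the term $-(j-2)(h^\top\nabla\|v\|_j)^2$ from the Hessian. The second is Hölder's inequality.

Thus $\frac12\nabla^2r(u)[h]\le\kappa^2r(h)$. Conjugating both sides in $h$ and using $\nabla^2\rho(\nabla r(u))=\nabla^2r(u)^{-1}$ gives $\frac12\nabla^2\rho(\xi)[h]\ge\kappa^{-2}\rho(h)$. Averaging over $\Theta$,
$$\nabla^2\bar\rho(\xi)[h]\ge\kappa^{-2}N(h)^2\qquad(\xi\ne0).\tag{19}$$

Next define
$$\tau=\frac{\kappa^{7/\kappa}}c\sqrt{\frac\kappa n},\qquad\mu=\tau N,\qquad\sigma(\xi)=\frac12\big(\mu(\xi)^\kappa+\|\xi\|_\kappa^\kappa\big)^{2/\kappa}.$$
Then $\sigma$ is a squared norm, $C^2$ away from $0$, and $\sigma\ge\frac12\|\cdot\|_\infty^2$. By Lemma 5 and (17),
$$\mathbb E\|\Theta\xi\|_\kappa^\kappa\le\beta\,\mu(\xi)^\kappa,\qquad\beta=\sqrt2\,\kappa^{-7}.\tag{20}$$
So the second term in $\sigma$ is small on average along every orbit. The next lemma shows that it also adds little curvature.

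**Lemma 6.** *Let $\omega=(\sqrt{1+\beta}+2\sqrt{\kappa\beta})^2-1=O(\kappa^{-3})$. For $\xi\ne0$,*
$$\nabla^2\bar\sigma(\xi)\preceq\tau^2(1+\kappa^2\omega)\,\nabla^2\bar\rho(\xi).$$

*Proof.* Fix $h$, and let $\mu_0,\mu_1,\mu_2$ be the value and first two derivatives of $t\mapsto\mu(\xi+th)$ at $0$. Since $\mu$ is a norm, $|\mu_1|\le\mu(h)$ and $\mu_2\ge0$.

Put $v=(\mu_0,\Theta\xi)$ and $v'=(\mu_1,\Theta h)$ in $\mathbb R^{1+n}$. Invariance of $\mu$ gives $\sigma(\Theta\xi)=\Phi_\kappa(v)$. The partial derivative of $\Phi_\kappa$ in its first coordinate is $\mu_0(\mu_0/\|v\|_\kappa)^{\kappa-2}\le\mu_0$. The chain rule therefore gives
$$\nabla^2\bar\sigma(\xi)[h]\le\mu_0\mu_2+\mathbb E\,\nabla^2\Phi_\kappa(v)[v'].\tag{21}$$

Decompose
$$v'=\frac{\mu_1}{\mu_0}v+(0,\Theta\tilde h),\qquad\tilde h=h-\frac{\mu_1}{\mu_0}\xi,$$
and note that $\mu(\tilde h)\le2\mu(h)$. For the first component, Euler's identity, Jensen's inequality and (20) give
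$$\mathbb E\,\nabla^2\Phi_\kappa(v)[v]=\mathbb E\|v\|_\kappa^2\le(1+\beta)\mu_0^2.$$
For the second, use (18), $\|v\|_\kappa\ge\mu_0$, Hölder's inequality and (20):
$$\begin{aligned}\mathbb E\,\nabla^2\Phi_\kappa(v)[(0,\Theta\tilde h)]&\le\kappa\mu_0^{2-\kappa}\big(\mathbb E\|\Theta\xi\|_\kappa^\kappa\big)^{1-2/\kappa}\big(\mathbb E\|\Theta\tilde h\|_\kappa^\kappa\big)^{2/\kappa}\\&\le\kappa\beta\mu(\tilde h)^2\le4\kappa\beta\mu(h)^2.\end{aligned}$$

The square root of $\mathbb E\,\nabla^2\Phi_\kappa(v)[\cdot]$ is a seminorm on random vectors. Its triangle inequality and $|\mu_1|\le\mu(h)$ yield
$$\mathbb E\,\nabla^2\Phi_\kappa(v)[v']\le\big(|\mu_1|\sqrt{1+\beta}+2\sqrt{\kappa\beta}\,\mu(h)\big)^2\le\mu_1^2+\omega\mu(h)^2.$$
Finally, $\mu_0\mu_2+\mu_1^2=\tau^2\nabla^2\bar\rho(\xi)[h]$, and (19) gives $\mu(h)^2\le\tau^2\kappa^2\nabla^2\bar\rho(\xi)[h]$. Substituting in (21) proves the lemma. ∎

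We can now complete part (ii). By Lemma 6, condition (12) holds at
$$\gamma=\tau\sqrt{1+2\kappa^2\omega}=\frac{1+o(1)}c\sqrt{\frac{2\ln n}n}=(1+o(1))\frac{\sqrt{\pi\ln n}}n.\tag{22}$$
Take the design of Lemma 4, and let $(q,r,s)$ be its costs. Then $\gamma_{\rm B}\le\gamma$, and the claims about concavity and Hessians hold for small $\varepsilon$.

By (16) and $s^*\ge\sigma$, condition (10) holds with $E=\mathbb R^n$. Lemma 3 gives $\gamma_{\rm Q}\ge1-2\pi/n^2$.

For odd $n$, use the construction in dimension $n-1$ and append a decoupled scalar state with $A=B=1$. Give it the design
$$p^*=\frac{\xi^2}{2\varepsilon},\qquad m^*=(1+\varepsilon^2)p^*,\qquad\hat r^*=\frac{\xi^2}2,\qquad\hat s^*=\gamma^2(1-\varepsilon)\frac{\xi^2}2,$$
with $\hat q=p-m$. This satisfies (3) at the same level $\gamma$. The direct sum of the two designs has all the stated properties, and Lemma 3 applies with $E=\mathbb R^{n-1}$. This proves Theorem 1. ∎

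Corollary 1 is proved in Appendix B.

## V. Discussion on the Controller Synthesis

### A. What quadratic shaping misses

Consider the plant (15) with $r(u)=\frac12\|u\|_\infty^2$, $s(w)=\frac12\|w\|_1^2$, and a sufficiently small quadratic state cost. Our design covers these costs, and Lemma 3 applies to them.

The controller $u_k=-w_k$ keeps the state at zero and achieves level $1$. Up to the term $2\pi/n^2$, quadratic shaping certifies nothing better than this immediate cancellation. Yet a sparse disturbance becomes much cheaper to cancel once the plant has spread it over all coordinates. The design (14) accounts for this and certifies the level (22).

Formula (14) also explains why so small a departure from a quadratic matters. The plant conserves the large term $|\xi|^2/(2\varepsilon)$, which therefore cancels between $p^*(\xi)$ and $p^*(A^\top\xi)$. What remains is the increment of $\psi$. By (13), it replaces a pointwise comparison of the conjugate costs by a comparison of their averages along orbits.

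### B. Scope of the result

Without a restriction on the costs, quadratic shaping can lose an infinite factor against the optimum even for $n=1$. Take $A=B=1$ and let all three costs be fourth powers. Immediate cancellation achieves level $1$. Every covering design has $p(x)\ge x^4$ and, by (5),
$$m(x)\ge g(x)\ge\min_u\{u^4+(x+u)^4\}=x^4/8.$$
None of $m,g,p$ can be quadratic, so $\gamma_{\rm Q}=\infty$.

Our lower bound concerns the level that a design certifies. A controller obtained by quadratic shaping may perform better than its certificate. The upper bound also limits actual performance: under Assumptions 1 and 2, nonlinear controllers improve on linear ones by at most $\sqrt{a_nb_n}$.

The construction is a worst case. Its state cost is small and its corrector $\psi$ is a sum over a very long period, so we do not propose it as an efficient synthesis method.

## VI. Conclusion

For squared-norm costs, nonquadratic shaping can improve the levels certified by the procedures of [2] by a factor $(1+o(1))\,n/\sqrt{\pi\ln n}$, and no causal controller can improve them by more. The full gain is attained by exact solutions of the Riccati-like equation. We have not determined the worst-case ratio $\gamma_{\rm B}/\gamma_\star$, which measures what the equation and its side conditions still lose when the shaping functions need not be quadratic.

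## Appendix

### A. Proof of Lemma 1

Both parts use one variance estimate. Let $v_i\in\mathbb R^n$ be finitely many unit vectors, and let $t_i,c_i\ge0$ with $\sum_it_i^2v_iv_i^\top\preceq I$. For an even function $f$ with $\mathbb Ef(z_1)^2<\infty$,
$$\operatorname{Var}\Big(\sum_ic_it_if(v_i^\top z)\Big)\le\operatorname{Var}f(z_1)\sum_ic_i^2.\tag{23}$$
Indeed, the Hermite expansion of $f$ has only even terms, so
$$\operatorname{Cov}\big(f(v_i^\top z),f(v_l^\top z)\big)\le(v_i^\top v_l)^2\operatorname{Var}f(z_1).$$
Now use $c_it_ic_lt_l\le\frac12(c_i^2t_l^2+c_l^2t_i^2)$ and $\sum_lt_l^2(v_i^\top v_l)^2\le1$.

*Part 1.* On symmetric $j\times j$ matrices define
$$\Psi(Y)=\inf\Big\{\sum_i\phi(x_i):\ \sum_ix_ix_i^\top\succeq Y\Big\},$$
where the families are finite. This functional is finite and sublinear. By the Hahn–Banach theorem, there is a linear $\Lambda\le\Psi$ with $\Lambda(CC^\top)=\Psi(CC^\top)$.

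Put $\phi_-(x)=\Lambda(xx^\top)$. Then $\phi_-\le\phi$, and $\phi_-\ge0$ because $\Psi(-xx^\top)=0$. Also $\mathbb E\phi_-(y)=\Psi(CC^\top)$. It remains to show that $\mathbb E\phi(y)\le a_n\sum_i\phi(x_i)$ whenever $\sum_ix_ix_i^\top\succeq CC^\top$.

Let $D$ have columns $x_i$. Since $DD^\top\succeq CC^\top$, we can write $C=DK$ with $\|K\|\le1$. Write the rows of $K$ as $t_iv_i^\top$, with $t_i\ge0$ and $|v_i|=1$. Then $\sum_it_i^2v_iv_i^\top\preceq I_n$, so $\sum_it_i^2\le n$. With $c_i=\sqrt{\phi(x_i)}$, the triangle inequality gives
$$\sqrt{\phi(y)}\le\sum_ic_it_i|v_i^\top z|.$$
The squared mean of the right side is at most $(2n/\pi)\sum_ic_i^2$, by the Cauchy–Schwarz inequality. By (23), its variance is at most $(1-2/\pi)\sum_ic_i^2$. These add up to $a_n\sum_ic_i^2$.

*Part 2.* Adding a small independent Gaussian vector to $y$ increases $\mathbb E\phi_+(y)$ and changes $\mathbb E\phi(y)$ arbitrarily little. We may therefore assume that $y$ is nondegenerate and, after a change of coordinates, that $y=z$.

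On the positive semidefinite cone define
$$\Psi(Y)=\sup\Big\{\sum_i\phi(x_i):\ \sum_ix_ix_i^\top=Y\Big\}.$$
This functional is finite, concave and positively homogeneous. A supergradient $\Lambda$ at the interior point $I$ therefore satisfies $\Lambda\ge\Psi$ and $\Lambda(I)=\Psi(I)$. The form $\phi_+(x)=\Lambda(xx^\top)$ dominates $\phi$ and has mean $\Psi(I)$.

To bound $\Psi(I)$, let $x_i=t_iv_i$ with $t_i\ge0$, $|v_i|=1$ and $\sum_ix_ix_i^\top=I$. Put
$$W=\sum_it_i^2\,\mathbf 1\{|v_i^\top z|\ge\alpha_n\}.$$
Then $\mathbb EW=\ln n$, and (23) with $c_i=t_i$ gives $\operatorname{Var}W\le\ln n$. Conditional Jensen gives $\mathbb E[\phi(z)\mid v^\top z]\ge(v^\top z)^2\phi(v)$ for every unit vector $v$. Hence
$$\mathbb E[\phi(z)W]\ge\alpha_n^2\,\frac{\ln n}n\sum_i\phi(x_i).\tag{24}$$

The same conditional inequality shows that $\max_{|v|=1}\phi(v)\le\mathbb E\phi(z)$. Thus $\sqrt\phi$ is Lipschitz with constant at most $\sqrt{\mathbb E\phi(z)}$, and $|\nabla\phi|^2\le4\phi\,\mathbb E\phi(z)$ almost everywhere. The Gaussian Poincaré inequality gives
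$$\operatorname{Var}\phi(z)\le\mathbb E|\nabla\phi(z)|^2\le4\big(\mathbb E\phi(z)\big)^2.$$
By the Cauchy–Schwarz inequality for the covariance,
$$\mathbb E[\phi(z)W]\le\big(\ln n+2\sqrt{\ln n}\big)\,\mathbb E\phi(z).$$
Together with (24), this gives $\Psi(I)\le b_n\mathbb E\phi(z)$. ∎

### B. Proof of Corollary 1

*Upper bounds.* If $s$ is quadratic, take $S=s^*$ in the separation argument of Step 2. This replaces $b_n$ by $1$, so $\gamma_{\rm C}\le\sqrt{a_n}\,\gamma_\star$. If $q$ and $r$ are quadratic, take $Q=q^*$ and $R=r^*$. This replaces $a_n$ by $1$, so $\gamma_{\rm C}\le\sqrt{b_n}\,\gamma_\star$.

*Lower bound for quadratic $s$.* Use the plant (15), and keep $\rho,N,c$ from Step 6. Apply Lemma 4 with $\sigma=\bar\rho/c^2$ and $\gamma=(1+1/n)/c$. Condition (12) holds because $\bar\sigma=\bar\rho/c^2$.

By (17), $\sigma\ge\frac12|\cdot|^2$. The resulting design therefore covers the costs $(\hat q,\hat r,\frac12|\cdot|^2)$, and these costs satisfy (10). Hence
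$$\gamma_{\rm Q}/\gamma_{\rm B}\ge(1-o(1))\,c=(1-o(1))\sqrt{2n/\pi}.$$

*Lower bound for quadratic $q$ and $r$.* Repeat Step 6 with $r=\rho=\frac12|\cdot|^2$, so that $N=|\cdot|$ and $c=1$. Inequalities (19) and (20) still hold. Lemmas 4 and 6 then give a design at level $(1+o(1))\sqrt{2\ln n/n}$.

Choose a positive definite quadratic $q\le\hat q$. The design covers $(q,r,\hat s)$, and these costs satisfy (10). Hence
$$\gamma_{\rm Q}/\gamma_{\rm B}\ge(1-o(1))\sqrt{n/(2\ln n)}.$$

In both cases, odd dimensions are handled by the scalar block used in Step 6. ∎
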